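# Sharp limits of simultaneous confidence intervals for high-dimensional functional graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study inference on the edges of a graphical model whose $p$ nodes are random curves. Each curve is recorded with noise at $T$ random times in each of $n$ subjects. We determine the minimax rate for the conditional cross-covariances that define the edges, up to a factor $n^{o(1)}$ when $p$ is polynomial in $n$ and at least the squared degree. The result covers every smoothness level and every sampling frequency, from two points per curve to complete curves. It gives the threshold for root-$n$ inference up to logarithmic factors. Below this threshold, a one-pass estimator and the multiplier bootstrap yield asymptotically exact simultaneous confidence intervals for sub-Gaussian data, even where the prediction rates required by the usual de-biasing argument are unattainable. Above it, the unknown dependence among the conditioning curves can force rates polynomially slower than the classical rates for quadratic functionals.

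**Keywords** functional graphical model; high dimensionality; simultaneous inference; multiplier bootstrap; discretely observed curves; minimax rate

In brain imaging, finance and longitudinal studies, each node of a network often carries a whole curve. The functional graphical model [1] joins two nodes when their curves are dependent given all the other curves. In practice each curve is recorded only at finitely many times, and with noise. A confidence statement about an edge must therefore adjust for many infinite-dimensional confounders, none of which is observed.

For scalar nodes, Refs. [2-3] obtained root-$n$ intervals for an entry of the precision matrix when the degree $s$ is $o(\sqrt n/\log p)$. Ref. [2] showed that this order cannot be improved when $p\ge s^{\nu}$ with $\nu>2$. Wang, Li and Zheng [4] combined the de-biased nodewise Lasso with the multiplier bootstrap [5] to construct simultaneous intervals for sub-Gaussian data. They left functional graphical models as an open problem.

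For functional nodes, most work concerns estimation and graph recovery [1, 6-9]. The closest work on inference is Ref. [10]. It proves that conditional independence of Gaussian curves cannot be tested without further assumptions. It also gives a test that is valid when the product of two mean squared prediction errors is $o(1/n)$, which we call the *product condition*. Ref. [11] controls false discoveries among the edges by tests built on estimated residuals. The number of measurements per curve needed for root-$n$ rates is understood for means and covariances [12-13]. To our knowledge, no such threshold was known for conditional covariances, even for fixed $p$.

This paper makes three contributions. Let $a>1$ be the decay exponent of the variances of the Fourier coefficients of the curves, and let $b>0$ be the smoothness of the regressions between curves. First, we construct asymptotically exact simultaneous intervals of parametric width when $s$ is smaller, by logarithmic factors, than

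$$s_*=\min\Big\{n^{\frac12-\frac1{8b}},\ T\,n^{\frac12-\frac{2a+1}{8b}}\Big\}.\tag{1}$$

Second, we show that root-$n$ inference is impossible when $s/s_*\to\infty$. Third, we find the minimax rate on both sides of this threshold. Up to subpolynomial factors it is $\rho=n^{-1/2}+\rho_1+\rho_2$, where

$$\rho_1=\max\Big\{\Big(\frac sn\Big)^{\frac{4b}{4b+1}},\Big(\frac s{nT}\Big)^{\frac{4b}{4b+2a+1}}\Big\},\qquad
\rho_2=\max\Big\{\Big(\frac sn\Big)^{2b},\Big(\frac s{nT^2}\Big)^{\frac{2b}{2a+1}}\Big\}.\tag{2}$$

The term $\rho_1$ comes from neighbours too weak to detect. The term $\rho_2$ comes from the unknown dependence among the neighbours.

Several ideas are borrowed. Fitting two undersmoothed regressions on independent samples is due to Ref. [14]. Ref. [15] removes the bias of precision matrix functionals by higher-order expansions, and our selection step is a block greedy pursuit in the spirit of Ref. [16]. The exponents in $\rho_1$ are those of quadratic functionals in direct [17-18] and inverse [19] problems, and its lower bound adapts the construction of Ref. [2]. Refs. [20-21] showed that an unknown covariance obstructs estimation in dense linear regression. Our proof for $\rho_2$ develops this obstruction, by moment matching, for noisy and irregularly sampled curves.

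Notations. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}$. For a vector of functions $h=(h_1,\dots,h_p)$ on $[0,1]$, put $|h|_2^2=\sum_l\int h_l^2$ and $|h|_\infty^2=\sum_l\sup h_l^2$. The vector $f^{(j)}$ has $f$ in position $j$ and zero elsewhere. Constants $c,C$ depend only on the fixed constants of the model unless stated otherwise. All other parameters may vary with $n$. We assume throughout that $s\le n$ and that $n$ is large.

## 1 Methodology

### 1.1 Model setting

Let $\phi_1=1$ and $\phi_r(u)=\sqrt2\cos((r-1)\pi u)$ for $r\ge2$. Write the centred curves as

$$X_j(u)=\sum_{r\ge1}r^{-a/2}Z_{jr}\phi_r(u),\qquad j=1,\dots,p .$$

For a square-summable array $x=(x_{jr})$, put $Z(x)=\sum x_{jr}Z_{jr}$. We assume the sub-Gaussian bound

$$\|Z(x)\|_{L^q}\le K\sqrt q\,\|x\|,\qquad q\ge2 .\tag{3}$$

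Let $\Sigma$ be the covariance operator of $Z$, and let $\Theta=\Sigma^{-1}$ have blocks $\Theta_{jk}$. The $\phi_r$ need not be eigenfunctions, and no separability or eigenvalue gap is assumed.

For $n$ independent copies of $X$ we observe the times $U_{ijt}$ and the values

$$Y_{ijt}=X_{ij}(U_{ijt})+\varepsilon_{ijt},\qquad t=1,\dots,T,\quad T\ge2 .$$

The times are i.i.d. uniform on $[0,1]$. The errors are i.i.d. and centred, with an unknown law satisfying $\|\varepsilon\|_{L^q}\le K\sqrt q$. Curves, times and errors are independent. The case $T=\infty$ means that the curves are observed exactly, and terms divided by $T$ are then zero.

A *target* is a quadruple $e=(j,k,f,g)$ with $j\ne k$ and $|f|,|g|\le2$. Let $Z(\beta_e)$ and $Z(\beta'_e)$ be the $L^2$ projections of $\int fX_j$ and $\int gX_k$ on the closed span of $\{Z_{lr}:l\ne j,k\}$. Let $\zeta_e,\zeta'_e$ be the residuals. We seek intervals for

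$$\theta_e=\mathbb E\,\zeta_e\zeta_e'$$

simultaneously over a finite set $E$ of targets. For Gaussian curves,

$$\theta_e=\iint f(u)g(v)\operatorname{Cov}\{X_j(u),X_k(v)\mid X_l,\ l\ne j,k\}\,du\,dv .$$

This vanishes for all $f,g$ exactly when $\Theta_{jk}=0$, that is, when the edge is absent.

### 1.2 A doubly cross-fitted estimator

Choose a frequency cutoff $m\ge1$ and put

$$\ell=\log(np|E|),\qquad \kappa=1+m^a/T,\qquad R=\lceil12L^2\log n\rceil,$$

where $L$ is the spectral bound of Section 1.4. The factor $\kappa$ measures the variance inflation caused by discrete sampling at frequency $m$.

For a vector of functions $h$, let $X(h)=\sum_l\int h_lX_l$ and $\Gamma(h,h')=\mathbb E\,X(h)X(h')$. Take disjoint sets $\mathcal T_1,\mathcal T_2$ of $T'=\lfloor T/2\rfloor$ measurement indices and define

$$X_i^{\iota}(h)=\frac1{T'}\sum_{t\in\mathcal T_\iota}\sum_lh_l(U_{ilt})Y_{ilt},\qquad \iota=1,2 .$$

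If $T=\infty$, both equal $X_i(h)$. The average $\hat\Gamma(h,h')$ of $X_i^1(h)X_i^2(h')$ over a batch of subjects is unbiased for $\Gamma(h,h')$. For an array $x$ supported on frequencies $r\le m$, let $h_x$ have components $\sum_rr^{a/2}x_{lr}\phi_r$. Then $X(h_x)=Z(x)$.

Set aside $2R(R+2)$ training batches, each of size $N=\lfloor n/\{2R(R+2)\ell\}\rfloor$. The remaining $n_0\ge n(1-1/\ell)$ subjects form the main sample. For the response $\int fX_j$, a batch gives the residual covariances $\hat c(x)=(\hat c_l(x))_{l\ne j,k}$, with $\hat c_l(x)\in\mathbb R^m$, defined by

$$\langle y,\hat c(x)\rangle=\hat\Gamma(f^{(j)}-h_x,\ h_y)\quad\text{for all }y .$$

*Descent on a node set $S$.* Start from $x_0=0$ and put $x_{t+1}=x_t+L^{-1}\hat c_S(x_t)$, where $\hat c_S$ keeps the blocks in $S$. Use a fresh batch at each step, and return $x_R$.

*Selection.* Start from $S=\emptyset$ and repeat the following $R$ times, always with fresh batches.

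1. Run the descent on $S$ twice, obtaining $x$ and $x'$.
2. Compute $\hat c(x)$ and $\hat c'(x')$ on two further batches.
3. Add to $S$ the $\min(2s,p-2)$ nodes with the largest scores $Q_l=\langle\hat c_l(x),\hat c_l'(x')\rangle$.

*Final fit.* Let $S_e$ be the union of the sets selected for the two responses of $e$. Run the descent on $S_e$ for each response, on disjoint fresh batches, obtaining $\hat\beta_e$ and $\hat\beta_e'$. Put

$$\hat h_e=f^{(j)}-h_{\hat\beta_e},\quad \hat h'_e=g^{(k)}-h_{\hat\beta'_e},\quad \xi_{ie}=X_i^1(\hat h_e)X_i^2(\hat h_e'),\quad \hat\theta_e=\frac1{n_0}\sum_{i\in\mathrm{main}}\xi_{ie}.$$

All targets use the same batches, as do the two selections for a target. Once the empirical Fourier coefficients and responses are formed, each target costs $O(npm)$ arithmetic operations.

### 1.3 Simultaneous confidence intervals

Let $G_i$ be independent standard normal multipliers. Let $c_{1-\alpha}$ be the $(1-\alpha)$-quantile, given the data, of

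$$W_E=\max_{e\in E}\Big|n_0^{-1/2}\sum_{i\in\mathrm{main}}G_i(\xi_{ie}-\hat\theta_e)\Big| .$$

The intervals are $\hat\theta_e\pm c_{1-\alpha}/\sqrt{n_0}$ for $e\in E$.

**Remark 1.1** A finite set of targets can represent the whole graph. Let $f_u=1+1_{[0,u]}$. For Gaussian curves, the edge $(j,k)$ is absent exactly when $\theta_{(j,k,f_u,f_v)}=0$ for all $u,v$. This surface is Lipschitz, so a grid of mesh $1/n$ determines it within $O(1/n)$, and then $\ell\asymp\log(np)$. Simultaneous coverage implies familywise error control for the rule that reports an edge when one of its intervals excludes zero.

### 1.4 A general condition on the fitted regressions

Fix $K,L\ge2$. The class $\mathcal M(s)$ consists of the laws of Section 1.1 such that:

- $L^{-1}I\preceq\Sigma\preceq LI$;
- each block row of $\Theta$ has at most $s$ nonzero blocks;
- $\sum_{l,r}r^{2b}\beta_{lr}^2\le L$ for every $\beta\in\{\beta_e,\beta'_e:e\in E\}$.

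The value $b=a/2$ corresponds to square-integrable slope functions. Values $b<(a-1)/2$ also allow slopes with point masses.

Put $\delta=m^{-2b}+\ell^6s\kappa\sqrt m/n$. As in Ref. [4], the bootstrap theory uses the fitted regressions only through one event. Let $H$ be the event that, for all $e\in E$,

$$|\Gamma(\hat h_e,\hat h_e')-\theta_e|\le C\delta,\qquad \|\hat\beta_e-\beta_e\|^2+\|\hat\beta_e'-\beta_e'\|^2\le C\Big(\delta+\frac1{\ell\kappa}\Big).$$

Any fit computed from the training subjects and supported on frequencies $r\le m$ may be used if $\mathbb P(H)\to1$. The second inequality allows squared errors far larger than $n^{-1/2}$.

## 2 Theoretical properties

We use the following conditions. Condition (A2) implies (A1).

(A1) $\ell^{10}s\kappa^2m\le n$.

(A2) $m^{2b}\ge\ell\sqrt n$ and $\ell^7s\kappa\sqrt m\le\sqrt n$.

(A3) $\operatorname{Var}(\zeta_e\zeta_e')\ge c_0>0$ for all $e\in E$.

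For Gaussian curves, (A3) holds whenever $|\int f|$ and $|\int g|$ are bounded away from zero.

**Proposition 2.1** Under (A1), the fit of Section 1.2 satisfies $\mathbb P(H)\ge1-n^{-2}$ uniformly over $\mathcal M(s)$.

**Theorem 2.1** (Simultaneous inference) Assume (A2). Uniformly over the laws in $\mathcal M(s)$ that satisfy (A3),

$$\sup_{\alpha\in(0,1)}\Big|\mathbb P\Big(\sqrt{n_0}\max_{e\in E}|\hat\theta_e-\theta_e|\le c_{1-\alpha}\Big)-(1-\alpha)\Big|\to0 .$$

For fixed $\alpha$, we have $c_{1-\alpha}\le C_\alpha\sqrt{\log(2|E|)}$ with probability tending to one. If also $T\to\infty$, then on $H$ the conditional variance of $\xi_{ie}$ is $\operatorname{Var}(\zeta_e\zeta_e')+o(1)$, uniformly in $e$.

The last variance is that of an oracle who sees the complete curves and knows both regressions. The next two theorems apply on both sides of the threshold.

**Theorem 2.2** (Upper bound) There is an estimator such that, uniformly over $\mathcal M(s)$,

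$$\mathbb P\Big(\max_{e\in E}|\hat\theta_e-\theta_e|\le C\ell^{6+20b}\rho\Big)\ge1-1/n .$$

It is the estimator of Section 1.2 with a suitable $m$, or zero when the bound is trivial.

**Theorem 2.3** (Lower bounds) Let $s\ge4$ and $p\ge s^2$. Let $E$ consist of targets with $f=g=1$ and contain $e_0=(1,2,1,1)$.

(A) (Inference) For every $\eta>0$ there is $c>0$ such that, for large $n$,

$$\inf_{\tilde\theta}\sup_{\mathcal M(s)}\mathbb P\Big(|\tilde\theta-\theta_{e_0}|\ge c\,(n^{-1/2}+\rho_1+n^{-\eta}\rho_2)\Big)\ge\frac13 .$$

(B) (Prediction)

$$\inf_{\tilde\beta}\sup_{\mathcal M(s)}\mathbb E\|\tilde\beta-\beta_{e_0}\|^2\ge c\max\Big\{\Big(\frac sn\Big)^{\frac{2b}{2b+1}},\Big(\frac s{nT}\Big)^{\frac{2b}{2b+a+1}}\Big\}.$$

Both bounds hold for Gaussian data, even when the law of the errors and the marginal law of each curve are known.

**Corollary 2.1** (Threshold) If $s\,\ell^{8+(2a+1)/(4b)}\le s_*$, then Theorem 2.1 applies with $m=\lceil(\ell\sqrt n)^{1/(2b)}\rceil$. If $s/s_*\to\infty$ in the setting of Theorem 2.3, no interval for $\theta_{e_0}$ has both coverage $0.9$ and length $O_p(n^{-1/2})$ uniformly over $\mathcal M(s)$.

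By part (B), a uniform mean squared prediction error of order $o(n^{-1/2})$ requires

$$s=o\Big(\min\big\{n^{\frac12-\frac1{4b}},\ Tn^{\frac12-\frac{a+1}{4b}}\big\}\Big).\tag{4}$$

This is what the product condition asks for when the two regressions are equally hard. The range (1) is larger by the factor $n^{1/(8b)}$. For complete curves and bounded degree, (4) requires $b>1/2$, whereas Theorem 2.1 needs only $b>1/4$.

## 3 Examples

Both examples are analytic. We take $a=2$ and $p$ polynomial in $n$.

### 3.1 Example 1: a diffusion network

Let $dX=-M(u)X\,du+dW$ with $X(0)\sim N(0,I)$. Suppose that $M(\cdot)$ has bounded operator norm, bounded variation and a fixed sparsity pattern. The precision operator is given by the quadratic form

$$\mathcal Q(x)=\|x(0)\|^2+\int\|x'+Mx\|^2 .$$

By Gronwall's inequality this form is equivalent to the squared $H^1$ norm, so the spectral condition holds with $a=2$. Two nodes are adjacent only if one drives the other or both drive a third.

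Let $y$, supported on nodes $j,k$, represent $x\mapsto\int fx_j$ with respect to $\mathcal Q$ restricted to these nodes. The regression on the other curves is $x\mapsto-\mathcal Q(y,x)$. Integration by parts turns it into an integral against a vector measure of bounded variation, with atoms at the endpoints and at the jumps of $M$. Hence $\sum_l\beta_{lr}^2\le Cr^{-2}$, and the smoothness condition holds for every $b<1/2$.

Theorem 2.1 therefore applies when $s\le n^{-\eta}\min(n^{1/4},Tn^{-3/4})$ for some $\eta>0$. Condition (4) fails for every $b<1/2$.

### 3.2 Example 2: bounded degree

For bounded $s$, the term $\rho_2$ dominates $\rho_1$ whenever either is of larger order than $n^{-1/2}$. Table 1 evaluates (1), (2) and (4). With square-integrable slopes ($b=1$), about $n^{1/8}$ measurements per curve are necessary and sufficient for root-$n$ intervals.

**Table 1** Rates and sampling requirements for bounded degree, up to subpolynomial factors

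| $b$ | Rate, complete curves | Rate, bounded $T$ | $T$ needed for root-$n$ | $T$ needed for (4) |
|---|---|---|---|---|
| $1/8$ | $n^{-1/4}$ | $n^{-1/20}$ | impossible | impossible |
| $1/2$ | $n^{-1/2}$ | $n^{-1/5}$ | $n^{3/4}$ | impossible |
| $1$ | $n^{-1/2}$ | $n^{-2/5}$ | $n^{1/8}$ | $n^{1/4}$ |
| $4/3$ | $n^{-1/2}$ | $n^{-1/2}$ | $2$ | $n^{1/16}$ |

## 4 Discussions

The bootstrap approach of Ref. [4] extends to functional graphical models up to the threshold (1), and no method gives root-$n$ intervals beyond it. Reaching the threshold requires regressions whose errors are small in every fixed direction, although they may be large in norm.

The results have some limits. The logarithmic factors are not optimized, and the bounds for $\rho_2$ match only up to an arbitrarily small power of $n$. The procedure uses the constants of the class, and we have not studied its finite-sample performance. The lower bound assumes $p\ge s^2$. Measurements on a common fixed grid, where aliasing occurs, are not covered.

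## Appendix

### A.1 Preliminaries

We use the following published results.

**Proposition A.1** (Rosenthal's inequality, Ref. [22]) For independent centred $\xi_i$ and $q\ge2$,

$$\Big\|\sum\xi_i\Big\|_{L^q}\le Cq\Big\{\Big(\sum\mathbb E\xi_i^2\Big)^{1/2}+\Big(\sum\mathbb E|\xi_i|^q\Big)^{1/q}\Big\}.$$

**Proposition A.2** (Proposition 2.1, Corollary 4.2 and Lemma A.1 of Ref. [5]) Let $\xi_1,\dots,\xi_n$ be i.i.d. centred vectors in $\mathbb R^d$, and let $B\ge1$. Suppose that

$$\mathbb E\xi_{1e}^2\ge c,\qquad \mathbb E|\xi_{1e}|^{2+k}\le B^k\ \ (k=1,2),\qquad \mathbb E\max_e|\xi_{1e}|^{12}\le B^{12}.$$

Suppose also that $B^2\log^7(dn)/n\to0$ and $B^2\log^3(dn)/n^{5/6}\to0$. Let $F$ be the distribution function of the maximum norm of a centred Gaussian vector with the covariance of $\xi_1$.

Then the distribution function of $\|n^{-1/2}\sum\xi_i\|_\infty$ is uniformly within $o(1)$ of $F$. The conditional distribution function of $\|n^{-1/2}\sum G_i(\xi_i-\bar\xi)\|_\infty$ is uniformly within $o_p(1)$ of $F$. The rates depend only on $c$ and the two ratios. Moreover, $F(t+\epsilon)-F(t)\le C\epsilon\sqrt{\log(2d)}$.

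**Proposition A.3** (i) (Theorem 5.1.1 of Ref. [23]) For independent $d\times d$ matrices with $0\preceq M_i\preceq I$,

$$\mathbb E\Big\|\sum M_i\Big\|\le2\Big\|\sum\mathbb EM_i\Big\|+\log d .$$

(ii) (Theorem 5.39 of Ref. [24]) Let $\mathsf X$ be a $d\times M$ matrix, $M\le d$, with independent uniform entries $\pm d^{-1/2}$. Then $\|\mathsf X^{T}\mathsf X-I\|\le C\sqrt{M/d}$ with probability at least $1-2e^{-cM}$.

We also use two elementary facts. For symmetric $A,A'$ of norm less than one, Gaussian integration gives

$$\int\frac{dN(0,I+A)\,dN(0,I+A')}{dN(0,I)}=\det(I-AA')^{-1/2}.\tag{5}$$

For a vector $\sigma$ of independent uniform signs and a matrix $Q\succeq0$ with $\operatorname{tr}Q<1/2$,

$$\mathbb Ee^{\langle y,\sigma\rangle}\le e^{\|y\|^2/2},\qquad \mathbb Ee^{\sigma^{T}Q\sigma}\le(1-2\operatorname{tr}Q)^{-1/2}.\tag{6}$$

The second bound follows by averaging the first over $y\sim N(0,2Q)$.

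### A.2 Proof of Proposition 2.1

Fix a target and one of its responses, with regression array $\beta$. Write the response as $Z(x)$, with $x$ supported on the nodes $\mathcal I=\{j,k\}$. Then $\beta=-\Theta_{\mathcal I^c\mathcal I}\Theta_{\mathcal I\mathcal I}^{-1}x$. So $\beta$ is supported in a set $S^*$ of exactly $\min(2s,p-2)$ nodes outside $\mathcal I$.

For a node set $S$ outside $\mathcal I$, let $Z(\beta_S)$ be the projection of the response on $\{Z_{lr}:l\in S,\ r\le m\}$. Put

$$D_S=Z(\beta-\beta_S),\qquad \mathcal E(S)=\mathbb ED_S^2,\qquad c_l=(\mathbb ED_SZ_{lr})_{r\le m},$$

$$\tau^2=\ell^5/n,\qquad \sigma_S^2=\tau^2\kappa\{1+\kappa m^{-2b}+\kappa\mathcal E(S)\}.$$

Every set in the procedure has $d=m|S|\le4sRm$. By (A1),

$$\tau^2\kappa^2\cdot 4sRm\le C\ell^{-4}.\tag{7}$$

We use Markov's inequality in the form $\mathbb P(|\xi|>e^3\|\xi\|_{L^\ell})\le e^{-3\ell}$, conditionally on the earlier batches. It is applied at most $5Rp|E|$ times, so the total failure probability is at most $n^{-2}$.

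**Step 1: the scores.** Given the current $S$, the errors $\hat c_l(x)-c_l$ and $\hat c_l'(x')-c_l$ are independent. Lemma A.3 and (15) give

$$\big\|Q_l-\|c_l\|^2\big\|_{L^\ell}\le C\sigma_S\|c_l\|+C\sqrt m\,\sigma_S^2 .$$

Outside the failure event, therefore, $|Q_l-\|c_l\|^2|\le\frac12\|c_l\|^2+C\sqrt m\,\sigma_S^2$ for all $l$. The selected set $S^+$ has total score at least that of $S^*$. Hence

$$\sum_{l\in S^+}\|c_l\|^2\ge\frac13\sum_{l\in S^*}\|c_l\|^2-Cs\sqrt m\,\sigma_S^2 .\tag{8}$$

**Step 2: progress of the selection.** Split $\beta=\beta^{\le}+\beta^{>}$ at frequency $m$. We have $c_l=0$ for $l\in S$, $\|\beta^{\le}-\beta_S\|^2\le L\mathcal E(S)$ and $\|\beta^>\|^2\le Lm^{-2b}$. Thus

$$\mathcal E(S)=\sum_{l\in S^*}\langle c_l,(\beta^\le-\beta_S)_l\rangle+\mathbb ED_SZ(\beta^>)\le\sqrt{\mathcal E(S)}\Big\{\Big(L\sum_{l\in S^*}\|c_l\|^2\Big)^{1/2}+Lm^{-b}\Big\}.$$

It follows that $\sum_{S^*}\|c_l\|^2\ge\mathcal E(S)/(2L)-Lm^{-2b}$. On the other hand,

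$$\mathcal E(S\cup S^+)\le\mathbb E\{D_S-L^{-1}Z(c_{S^+})\}^2\le\mathcal E(S)-L^{-1}\sum_{l\in S^+}\|c_l\|^2 .$$

Combining these bounds with (8),

$$\mathcal E(S\cup S^+)\le\Big(1-\frac1{6L^2}\Big)\mathcal E(S)+Cm^{-2b}+Cs\sqrt m\,\sigma_S^2\le\Big(1-\frac1{12L^2}\Big)\mathcal E(S)+C\delta .$$

The last step uses (7) to absorb the part of $\sigma_S^2$ proportional to $\mathcal E(S)$. Since $\mathcal E(\emptyset)\le C$, after $R$ rounds we have $\mathcal E(S)\le C/n+C\delta\le C\delta$. The bound persists for the larger set $S_e$.

**Step 3: the final fit.** Let $S=S_e$, $\Delta=\hat\beta_e-\beta_S$ and $\Delta'=\hat\beta'_e-\beta'_S$. Given $S$, these errors are independent. For both responses $\sigma_S^2\le C\tau^2\kappa(1+\kappa\delta)$. By Lemma A.3, (15) and (7), outside the failure event,

$$|\langle\Delta,\Sigma\Delta'\rangle|\le C\sqrt d\,\tau^2\kappa(1+\kappa\delta)\le C\delta,$$

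$$\|\Delta\|^2+\|\Delta'\|^2\le Cd\,\tau^2\kappa(1+\kappa\delta)\le C\ell^{-4}(\kappa^{-1}+\delta).$$

The orthogonality of the projections gives

$$\Gamma(\hat h_e,\hat h_e')=\theta_e+\mathbb ED_SD_S'+\langle\Delta,\Sigma\Delta'\rangle .$$

By Step 2, $|\mathbb ED_SD'_S|\le C\delta$ and $\|\beta_S-\beta\|^2\le C\delta$ for both responses. This proves both inequalities in $H$. ∎

### A.3 Proofs of Theorems 2.1 and 2.2 and Corollary 2.1

We condition on training data for which $H$ holds. With the seminorm $\|\cdot\|_*$ of Section A.5, Lemma A.1 gives

$$\|\hat h_e\|_*^2+\|\hat h'_e\|_*^2\le C(1+\kappa\delta).\tag{9}$$

**Proof of Theorem 2.1** By (A2), $\delta\le2/(\ell\sqrt n)$ and $\kappa\delta\to0$, so the right side of (9) is bounded. Put $\omega=1+m/T$. By Lemma A.2, the centred scores $\tilde\xi_e=\xi_{1e}-\mathbb E\xi_{1e}$ satisfy $\mathbb E\tilde\xi_e^2\le C$ and $\|\tilde\xi_e\|_{L^q}\le Cq^3\omega$.

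By $H$ and (3), $X(\hat h_e)-\zeta_e$ and $X(\hat h'_e)-\zeta'_e$ tend to zero in $L^4$. Conditioning on the curves therefore gives

$$\mathbb E\tilde\xi_e^2\ge\operatorname{Var}\{X(\hat h_e)X(\hat h_e')\}=\operatorname{Var}(\zeta_e\zeta_e')+o(1)\ge c_0/2 .$$

Take $q=4\ell$, and choose $B_0=C\ell^3\omega$ so that $\mathbb E(|\tilde\xi_e|/B_0)^q\le \exp(-q)$. For $k=1,2$,

$$\mathbb E|\tilde\xi_e|^{2+k}\le B_0^k\,\mathbb E\tilde\xi_e^2+B_0^{2+k}\exp(-q)\le CB_0^k .$$

Also $\|\max_e|\tilde\xi_e|\|_{L^{12}}\le|E|^{1/q}B_0\le CB_0$. The moment conditions of Proposition A.2 thus hold with $B=C\ell^3\omega$.

Since $\omega\le\min(\kappa,2m)$, condition (A2) gives $\omega^2\le n\ell^{-14}$ and $\omega^3\le2n\ell^{-14}$. Hence $B^2\ell^7/n\le C/\ell$ and $B^2\ell^3\le Cn^{2/3}$, and Proposition A.2 applies.

The bias moves the statistic by at most $C\sqrt n\,\delta$. This changes $F$ by at most $C\sqrt{n\ell}\,\delta\to0$. So the statistic and $W_E$ both have distribution functions uniformly close to the continuous function $F$. With probability tending to one, $c_{1-\alpha}$ lies between the $(1-\alpha\mp o(1))$-quantiles of $F$, uniformly in $\alpha$. This proves the coverage claim. The width bound follows because the Gaussian variances are bounded.

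If $T\to\infty$, Lemma A.1 and $H$ give $(|\hat h_e|_2^2+|\hat h'_e|_2^2)/T\to0$. By (14) and the conditional independence of the two halves, $\xi_{1e}-X_1(\hat h_e)X_1(\hat h_e')\to0$ in $L^2$. This proves the last claim. ∎

**Proof of Theorem 2.2** Define

$$m_1=\min\Big\{\Big(\frac ns\Big)^{\frac2{4b+1}},\Big(\frac{nT}s\Big)^{\frac2{4b+2a+1}}\Big\},\qquad m_2=\min\Big\{\frac ns,\Big(\frac{nT^2}s\Big)^{\frac1{2a+1}}\Big\}.$$

Then $m_1,m_2\ge1$, $\rho_1=m_1^{-2b}$ and $\rho_2=m_2^{-2b}$. Take $m=\lfloor\min\{m_1,m_2/(4\ell^{10})\}\rfloor$. If $m=0$, then $\ell^{20b}\rho_2\ge c$ and the zero estimator suffices.

Otherwise $s\kappa^2m\le4nm/m_2\le n\ell^{-10}$, which is (A1). Also $s\kappa m^{2b+1/2}\le2n$, so

$$\delta\le3\ell^6m^{-2b}\le C\ell^{6+20b}(\rho_1+\rho_2).$$

Apply Lemma A.2, (9) and Markov's inequality on the main sample. With conditional probability at least $1-n^{-2}$,

$$\max_e|\hat\theta_e-\theta_e|\le C\delta+C\ell(1+\kappa\delta)/\sqrt n\le C(\delta+\ell/\sqrt n),$$

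since $\ell\kappa\le\sqrt n$. Proposition 2.1 completes the proof. ∎

**Proof of Corollary 2.1** The stated $m$ satisfies $s\kappa\sqrt m\le C\ell^{(2a+1)/(4b)}\sqrt n\,s/s_*$, which gives (A2). If $s/s_*\to\infty$, then $\sqrt n\rho_1\to\infty$. The midpoint of an interval with the stated properties would then contradict Theorem 2.3(A). ∎

### A.4 Proof of Theorem 2.3

**Step 1: a Gaussian submodel.** Let the errors be $N(0,1)$, and let $Z$ be Gaussian with $\Sigma=I+D$. Write $\mathbf 1_{jr}$ for the coordinate vectors, and call the frequencies $m<r\le2m$ the *band*. Suppose that:

- $\|D\|\le1/2$;
- $D$ is supported on at most $s$ nodes and on frequencies $r\le2m$;
- $\|D\mathbf 1_{j1}\|\le\gamma$ for all $j$, where $\gamma^2\le(2m)^{-2b}/8$.

Then each regression array of $E$ has norm at most $2\gamma$ and is supported on frequencies $r\le2m$. So the law belongs to $\mathcal M(s)$. Every $D$ below has zero diagonal blocks, so the marginal laws of the curves are fixed.

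Given the times, subject $i$ has data $\Phi_iZ+\varepsilon$ for a known operator $\Phi_i$. Put $\Psi_i=(I+\Phi_i\Phi_i^{T})^{-1/2}\Phi_i$. After a known linear transformation, the data have law $N(0,I+\Psi_iD\Psi_i^{T})$.

The operator $J_i=\Psi_i^{T}\Psi_i$ is block diagonal over the nodes, with independent blocks. It satisfies $0\preceq J_i\preceq I$ and $\mathbb EJ_i\preceq\mathbb E\Phi_i^{T}\Phi_i=\operatorname{diag}(Tr^{-a})$. Hence

$$v^{T}(\mathbb EJ_i)v\le2\|v\|^2/\kappa\quad\text{for }v\text{ supported on the band}.\tag{10}$$

For $T=\infty$, the frequencies $r\le2m$ are sufficient, and we take $\Psi_i$ to be the projection on them.

For (A) it suffices to treat the three terms separately. In each case we find two priors whose data laws are close in total variation and whose values of $\theta=\theta_{e_0}$ are separated. An estimator must then err by half the separation with probability close to $1/2$ or larger.

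For the term $n^{-1/2}$, take $m=1$. Compare $D=0$ with $D=\gamma(\mathbf 1_{11}\mathbf 1_{21}^{T}+\mathbf 1_{21}\mathbf 1_{11}^{T})$, for which $\theta=\gamma$. By (5), $1+\chi^2\le(1-\gamma^2)^{-n}$. This is close to one for $\gamma=c/\sqrt n$.

**Step 2: the term $\rho_1$.** Let $m=\lceil m_1\rceil$, $\gamma^2=cm^{-2b}$, $s_0=s-2$ and $w=\mathbf 1_{11}+\mathbf 1_{21}$. Form $s_0$ disjoint groups of $s_0$ nodes in $\{3,\dots,p\}$, and pick one node uniformly from each. Let $v$ have independent uniform entries $\pm(s_0m)^{-1/2}$ on the bands of the chosen nodes. Put

$$D=\gamma(wv^{T}+vw^{T}).\tag{11}$$

Then $\theta=-\gamma^2$. We compare this mixture with $D=0$. Since $s\kappa m^{2b+1/2}\ge n$, the number $\epsilon=n\gamma^2/(\kappa s_0\sqrt m)$ is at most $2c$.

Let $v'$ be an independent copy of $v$, and let $O$ be the set of their common nodes. The vector $\Psi_iw$ is orthogonal to $\Psi_iv$ and $\Psi_iv'$. So the kernel (5) for one subject is $(1-x)^{-1}$, where

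$$x=\gamma^2(w^{T}J_iw)(v^{T}J_iv'),\qquad |x|\le1/2 .$$

Write $\mathbb E_U$ for the expectation over the times. Since $(1-x)^{-1}\le1+x+2x^2$,

$$1+\chi^2\le\mathbb E_{v,v'}\exp(n\mathbb E_Ux+2n\mathbb E_Ux^2).$$

Fix $v'$ and the nodes of $v$. By (10) and the independence of the blocks, $n\mathbb E_Ux$ is a linear form in the signs of $v$ whose coefficient vector has squared norm at most $16\epsilon^2|O|$. The term $2n\mathbb E_Ux^2$ is a nonnegative quadratic form in these signs. Since $J_i^2\preceq J_i$, its trace is at most

$$16n\gamma^4/(\kappa s_0m)\le2\epsilon .$$

The variable $|O|$ is binomial with parameters $s_0$ and $1/s_0$. Cauchy-Schwarz and (6) now give

$$1+\chi^2\le(1-8\epsilon)^{-1/4}\,\mathbb E\exp(16\epsilon^2|O|)\le(1-8\epsilon)^{-1/4}\exp(e^{16\epsilon^2}-1).$$

This is close to one for small $c$, and $\gamma^2\asymp\rho_1$.

**Step 3: priors for the term $\rho_2$.** Fix $\eta'\in(0,1/2)$ with $2b\eta'\le\eta$. Constants may now depend on $\eta'$. Put

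$$m=\lceil n^{\eta'}m_2\rceil,\qquad \gamma^2=(2m)^{-2b}/8 .$$

Take disjoint sets $V,V'\subset\{3,\dots,p\}$, each of $\lfloor(s-2)/2\rfloor\ge s/5$ nodes. Let $d$ be the dimension of the band of each set. Since $s\kappa^2m\ge n^{1+\eta'}$,

$$n^{\eta'}\le d\le n^2,\qquad n/(\kappa^2d)\le5n^{-\eta'} .\tag{12}$$

Fix an integer $k_0>16/\eta'$. The function $t^2/(1-t^2)$ is not a polynomial. By the Hahn-Banach theorem there are probability measures $\mu_0,\mu_1$ on $[0,1/8]$ with the same first $k_0$ moments, such that the numbers

$$I_\iota=\int\frac{t^2}{1-t^2}\,d\mu_\iota(t)$$

satisfy $g_0=I_1-I_0>0$.

Let $M=\lfloor\epsilon d\rfloor$ for a small constant $\epsilon$. For $\nu\le M$, draw independent vectors $x_\nu$ and $y_\nu$ with independent uniform entries $\pm d^{-1/2}$ on the bands of $V$ and $V'$. Under prior $\iota$, draw $t_\nu$ independently from $\mu_\iota$. With $z$ a fixed coordinate vector in the band of $V$, put

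$$B=\sum_{\nu\le M}t_\nu x_\nu y_\nu^{T},\qquad D=B+B^{T}+\gamma(wz^{T}+zw^{T}).$$

If $\|D\|>1/2$, replace $D$ by zero.

Let $\mathsf X,\mathsf Y$ have columns $x_\nu,y_\nu$. Let $\mathcal G$ be the event that $\mathsf X^{T}\mathsf X$ and $\mathsf Y^{T}\mathsf Y$ are both within $C\sqrt\epsilon$ of $I$, with the absolute constant of Proposition A.3(ii). Then $\mathbb P(\mathcal G^c)\le4e^{-cM}$. On $\mathcal G$ we have $\|D\|\le1/4$, and this remains true if one term of $B$ is removed.

Put $\mathsf N=\operatorname{diag}(t)\mathsf Y^{T}\mathsf Y\operatorname{diag}(t)$ and $u=\mathsf X^{T}z$, so that $u_\nu^2=1/d$. On $\mathcal G$,

$$-\frac{\theta}{\gamma^2}=z^{T}(I-BB^{T})^{-1}z=1+u^{T}(I-\mathsf N\mathsf X^{T}\mathsf X)^{-1}\mathsf Nu=1+\frac1d\sum_\nu\frac{t_\nu^2}{1-t_\nu^2}+O(\epsilon^{3/2}),$$

with an absolute constant in the remainder. Choose $\epsilon$ so that the remainder is at most $\epsilon g_0/8$. By the law of large numbers, under prior $\iota$ the value $-\theta/\gamma^2$ is within $\epsilon g_0/4$ of $1+\epsilon I_\iota$ with probability tending to one. The priors therefore separate $\theta$ by $\epsilon g_0\gamma^2/2\ge cn^{-\eta}\rho_2$.

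**Step 4: the priors are indistinguishable.** Let $J_i^V,J_i^{V'}$ be the compressions of $J_i$ to the two bands. Put $\Lambda=\|\sum_iJ_i^V\otimes J_i^{V'}\|$. The two factors are independent, so (10) and Proposition A.3(i) give

$$\mathbb E\Lambda\le8n/\kappa^2+2\log d .$$

By (12), $\Lambda/d\le\lambda:=n^{-\eta'/2}$ with probability tending to one. Fix such times.

We change the laws of $t_1,\dots,t_M$ from $\mu_0$ to $\mu_1$ one at a time. In one such change, condition on all the other terms and write $D=D_0+t(xy^{T}+yx^{T})$. Except with probability $4e^{-cM}$, we have $\|D_0\|\le1/4$. In that case put

$$\tilde\Psi_i=(I+\Psi_iD_0\Psi_i^{T})^{-1/2}\Psi_i,\qquad A_i=\tilde\Psi_i(xy^{T}+yx^{T})\tilde\Psi_i^{T}.$$

Both $\|\tilde\Psi_i\|^2$ and $\|A_i\|$ are at most $4/3$. The data are equivalent to independent vectors with laws $N(0,I+tA_i)$. For any matrix $W$ with rows in the band of $V$ and columns in the band of $V'$,

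$$\sum_i\|\tilde\Psi_iW\tilde\Psi_i^{T}\|_F^2\le2\sum_i\operatorname{tr}(W^{T}J_i^VWJ_i^{V'})\le2\Lambda\|W\|_F^2 .\tag{13}$$

Let $A_i'$ be formed from an independent copy $(x',y')$, and let $\mu=\mu_1-\mu_0$. By Cauchy-Schwarz and (5), the squared total variation distance for this change is at most

$$\mathbb E\iint\mathcal K(tt')\,d\mu(t)\,d\mu(t'),\qquad \mathcal K(\varsigma)=\prod_i\det(I-\varsigma A_iA_i')^{-1/2}.$$

Define

$$\Xi_1=\sum_i\operatorname{tr}(A_iA_i'),\qquad \Xi_2=\sum_i\|A_iA_i'\|_F^2,\qquad \Xi=|\Xi_1|+\Xi_2 .$$

We claim that $\mathbb E\exp(c\,\Xi/\lambda)\le C$. Fix $(x',y')$. By (13), $\sum_i\|A_i'\|_F^2\le8\Lambda$. We have $\Xi_1=2x^{T}Py$, where $P$ is the block of $\sum_i\tilde\Psi_i^{T}A_i'\tilde\Psi_i$ between the two bands. Duality and (13) give $\|P\|_F\le4\Lambda$. Applying (6) first to $x$ and then to $y$ yields

$$\mathbb E\exp(\pm c\,\Xi_1/\lambda)\le(1-64c^2)^{-1/2}.$$

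Next, $\Xi_2\le3\sum_i(\|A_i'\tilde\Psi_ix\|^2+\|A_i'\tilde\Psi_iy\|^2)$. The right side is a nonnegative quadratic form in the signs, with trace at most $C\Lambda/d\le C\lambda$. So (6) and Cauchy-Schwarz prove the claim.

For complex $\varsigma$ with $|\varsigma|\max_i\|A_iA_i'\|\le1/2$, expand the logarithm over the eigenvalues of each $A_iA_i'$. Their squared moduli sum to at most $\|A_iA_i'\|_F^2$, so

$$|\log\mathcal K(\varsigma)|\le\tfrac12\big(|\varsigma||\Xi_1|+|\varsigma|^2\Xi_2\big).$$

In particular $\mathcal K\le e^{\Xi}$ on $[0,1/64]$.

If $\Xi\le1$, then $\mathcal K$ is analytic and bounded by $2$ on the disc of radius $1/(2\sqrt\Xi)$. By Cauchy's estimate, it differs on $[0,1/64]$ from its Taylor polynomial of degree $k_0$ by at most $\Xi^{k_0/2}$. That polynomial integrates to zero, because the moments match. In all cases, therefore,

$$\Big|\iint\mathcal K(tt')\,d\mu(t)\,d\mu(t')\Big|\le4\,\Xi^{k_0/2}e^{\Xi}.$$

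By the claim, the expectation of the right side is at most $C\lambda^{k_0/2}$. Summing over the $M\le n^2$ changes, the total variation distance is at most

$$Cn^{2-\eta'k_0/8}+4Me^{-cM}+o(1)\to0 .$$

This completes the proof of (A).

**Step 5: prediction.** Use (11) on $s_0$ fixed nodes, so that $\beta_{e_0}=\gamma v$. Take $\gamma^2=cm^{-2b}$ and

$$m=\Big\lceil\min\big\{(n/s)^{1/(2b+1)},(nT/s)^{1/(2b+a+1)}\big\}\Big\rceil .$$

By (10), flipping one sign of $v$ changes $\Psi_iD\Psi_i^{T}$ by a matrix of expected squared Frobenius norm at most $C\gamma^2/(\kappa s_0m)$. The covariance matrices have spectra in $[1/2,3/2]$. The Kullback-Leibler divergence for $n$ subjects is thus at most $Cn\gamma^2/(\kappa s_0m)\le Cc$. For small $c$, Assouad's lemma bounds the maximal risk below by a constant times $\gamma^2$. This is (B). ∎

### A.5 Lemmas and their proofs

Define the seminorm

$$\|h\|_*=\|X(h)\|_{L^2}+T^{-1/2}|h|_2+(mT)^{-1/2}|h|_\infty .$$

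**Lemma A.1** Let $\beta$ be the regression array of the response $\int fX_j$ of a target in $E$. If $x$ is supported on frequencies $r\le m$, then $\|h_x\|_*\le C\sqrt\kappa\|x\|$ and

$$\|f^{(j)}-h_x\|_*^2\le C(1+\kappa m^{-2b}+\kappa\|x-\beta\|^2),$$

$$|f^{(j)}-h_x|_2^2/T\le C(1/T+\kappa m^{-2b}+\kappa\|x-\beta\|^2).$$

**Proof** We have $\|X(h_x)\|_{L^2}^2\le L\|x\|^2$ and $|h_x|_2^2=\sum r^ax_{lr}^2\le m^a\|x\|^2$. By Cauchy-Schwarz, $|h_x|_\infty^2\le2m|h_x|_2^2$. This gives the first bound.

For the others, write $x=\beta^\le+(x-\beta^\le)$. Then use $|f|\le2$, $\|\beta\|^2\le L$, $\|x-\beta^\le\|\le\|x-\beta\|$ and $|h_{\beta^\le}|_2^2\le L(1+m^{a-2b})$. ∎

**Lemma A.2** Let $\omega=1+m/T$ and $\xi=X^1(h)X^2(h')$. For $q\ge2$,

$$\|\xi\|_{L^2}\le C\|h\|_*\|h'\|_*,\qquad \|\xi\|_{L^q}\le Cq^3\omega\|h\|_*\|h'\|_* .$$

Under (A1), the average over $N'\in[N,n]$ subjects satisfies

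$$\|\hat\Gamma(h,h')-\Gamma(h,h')\|_{L^\ell}\le C\ell\,\|h\|_*\|h'\|_*/\sqrt{N'} .$$

For a training batch, the right side is at most $C\tau\|h\|_*\|h'\|_*$.

**Proof** Given the curves, the summands $\psi_t=\sum_lh_l(U_{lt})Y_{lt}$ are i.i.d. with mean $X(h)$. Given the times, (3) and $\sum_rr^{-a}<\infty$ show that $\psi_t$ has $L^q$ norm at most $C\sqrt q\{\sum_lh_l(U_{lt})^2\}^{1/2}$. Integrating over the times, with Jensen's and Minkowski's inequalities, gives

$$\|\mathbb E(\psi_t^2\mid X)\|_{L^{q/2}}\le Cq|h|_2^2,\qquad \mathbb E|\psi_t|^q\le(C\sqrt q)^q|h|_\infty^{q-2}|h|_2^2 .$$

In particular,

$$\|\operatorname{Var}\{X^\iota(h)\mid X\}\|_{L^2}\le C|h|_2^2/T .\tag{14}$$

By (3) and the spectral bound, $\|X(h)\|_{L^q}\le C\sqrt q\|X(h)\|_{L^2}$. The two halves are independent given $X$, so (14) and Cauchy-Schwarz give the $L^2$ bound.

Proposition A.1, applied given $X$, yields

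$$\|X^\iota(h)-X(h)\|_{L^q}\le Cq^{3/2}\Big\{\frac{|h|_2}{\sqrt T}+\Big(\frac{|h|_\infty}T\Big)^{1-2/q}\Big(\frac{|h|_2}{\sqrt T}\Big)^{2/q}\Big\}\le Cq^{3/2}\sqrt\omega\,\|h\|_* .$$

Hölder's inequality gives the $L^q$ bound for $\xi$.

Finally, apply Proposition A.1 over the subjects with $q=\ell$. We have $(N')^{1/\ell}\le3$. By (A1), $N\ge n/(C\ell^3)$ and $\ell^3\omega\le\ell^3\kappa\le C\sqrt N$. The second Rosenthal term is therefore at most a constant times the stated bound. ∎

For a random vector $V$ in $\mathbb R^d$, define its directional size by $[V]=\sup_{\|y\|=1}\|\langle y,V\rangle\|_{L^\ell}$. For independent $V$ and $V'$,

$$\big\|\,\|V\|\,\big\|_{L^\ell}\le\sqrt d\,[V],\qquad \|\langle V,V'\rangle\|_{L^\ell}\le\sqrt d\,[V][V'] .\tag{15}$$

The first bound is Minkowski's inequality for $\sum V_i^2$. The second follows by conditioning on $V'$. The factor $\sqrt d$ in place of $d$ in the second bound is the source of the gain over the product condition.

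**Lemma A.3** Assume (A1), and use the notation of Section A.2. Fix $S$ with $|S|\le4sR$. Let $x_R$ be the output of the descent on $S$, and let $\hat c$ use a further fresh batch. Then, for every $l\ne j,k$,

$$[x_R-\beta_S]\le C\sigma_S,\qquad [\hat c_l(x_R)-c_l]\le C\sigma_S .$$

**Proof** Put $\Delta_t=x_t-\beta_S$. Given the past, $\hat c_l(x_t)$ has mean $c_l-(\Sigma\Delta_t)_l$, restricted to frequencies $r\le m$. Let $\mathbf n_t$ be the deviation of $\hat c(x_t)$ from its conditional mean. By Lemmas A.1 and A.2, for a unit vector $y$ the conditional $L^\ell$ norm of $\langle y,\mathbf n_t\rangle$ is at most $C\sigma_S+C\tau\kappa\|\Delta_t\|$. By (15) and (7),

$$[\mathbf n_t]\le C\sigma_S+C\ell^{-2}[\Delta_t].\tag{16}$$

Let $\Sigma_S$ be the covariance matrix of $\{Z_{lr}:l\in S,\ r\le m\}$. Since $c_l=0$ on $S$,

$$\Delta_{t+1}=(I-\Sigma_S/L)\Delta_t+(\mathbf n_t)_S/L,\qquad \|I-\Sigma_S/L\|\le1-L^{-2}.$$

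For large $n$ this gives

$$[\Delta_{t+1}]\le\Big(1-\frac1{2L^2}\Big)[\Delta_t]+C\sigma_S .$$

Since $[\Delta_0]=\|\beta_S\|\le C$, we obtain $[\Delta_R]\le Cn^{-6}+C\sigma_S\le C\sigma_S$. The second claim follows from (16) at $t=R$ and $\|\Sigma\|\le L$. ∎
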